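\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{A Direct Proof of Flow Stability in Piecewise Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stable flows in a capacitated directed network in which each nonterminal vertex strictly ranks its incoming and its outgoing edges, and converts inflow to outflow by a monotone piecewise linear mapping. The mappings may have jumps and flat parts, and the network may have cycles. We give a short proof of the theorem of Lin and Nguyen that a stable flow exists and can be found in polynomial time. One deferred acceptance procedure with three rules yields both claims, without a fixed point theorem or a reduction to stable allocation. It uses $O((|E|+K)|V|)$ arithmetic operations, or $O((|E|+K)\log|V|)$ with dynamic trees, where $K$ is the total number of linear segments.
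\end{abstract}

\section{Introduction}

\citet{GS} proved that stable marriages exist by letting one side of the market propose and the other side reject until nothing changes. \citet{Fleiner} carried stability over to flows. In his model, vertices are traders, edges are contracts of limited size, and every intermediate trader sells exactly as much as it buys.

A firm that processes goods need not sell as much as it buys. \citet{LN} therefore allow the outflow of a vertex to be a monotone piecewise linear mapping of its inflow. Their main theorem says that every such network has a stable flow, and that one can be found in polynomial time. Their proof replaces each vertex by a gadget and obtains existence from Scarf's Lemma. For the algorithm, it converts the Scarf instance into a three-layer network, converts this into a generalized stable allocation instance, and calls the algorithm of \citet{DS}.

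We prove the theorem directly, with the same running times. Two observations keep the proof short. First, the mapping of a vertex can be treated as one more edge, along which flow is proposed and rejected like any other. The state of every edge is then a point that moves up a monotone curve and later moves back down. Second, the flow need not be balanced until the end. A cycle that creates or destroys flow is therefore handled by the same operation as a path. The running time follows from counting how often a pointer advances or a point reaches a corner of its curve.

The existence proof and the polynomial bound use no outside result. Dynamic trees are needed only to replace a factor $|V|$ by $\log|V|$. The argument also covers jumps at positive inflow, which the model of \citet{LN} permits but their gadget, as written, does not handle (Example~\ref{ex:gadget}). We do not revisit their separate results on minimum cost stable flows.

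Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:main} describes the procedure and proves that it ends with a stable flow. Section~\ref{sec:time} bounds its running time. The dynamic tree implementation and two examples are in the appendix.

\subsubsection*{Related Work}

Our method builds on the direct algorithms for flows that obey Kirchhoff's law. \citet{CMS} gave a preflow version of deferred acceptance. \citet{CM} obtained a polynomial augmenting path algorithm with proposal and refusal pointers. The closest to ours is the preflow algorithm of \citet{Karzanov}, which moves excess along paths and cycles. The pointers, the closed edges, and the induction along a blocking walk that we use come from the last two papers. Splitting each vertex in two appears in \citet{Fleiner} and \citet{LN}, and counting active nodes is familiar from \citet{GT}. What we add is the treatment of mappings as edges, a rule for jumps and flat parts, and a single operation for paths and cycles of any gain.

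Stable allocations were introduced by \citet{BB}, computed with dynamic trees by \citet{DM}, and extended to edges with multipliers by \citet{DS}. An earlier arXiv version of \citet{LN} gives an augmenting path algorithm for mappings with positive slopes and a jump only at zero. It keeps the flow balanced, which leads to a case analysis for paths that end in a cycle, and it needs a further reduction for networks with cycles.

For trading networks with discrete contracts, \citet{Ostrovsky} and \citet{FJTT} derive existence from Tarski's fixed point theorem. That approach does not by itself give a polynomial algorithm for divisible quantities.

\section{Preliminaries}\label{sec:prelim}

\subsection{Piecewise Linear Networks}

We use the model of \citet{LN}. Let $G=(V\cup\{s,t\},E)$ be a simple digraph with capacities $c(e)>0$. No edge enters $s$, no edge leaves $t$, and every $v\in V$ lies on a walk from $s$ to $t$. Each $v\in V$ has a strict ranking $\succ_v$ of its incoming edges and, separately, of its outgoing edges. We describe the mapping $g_v$ of $v$ by its graph $\Gamma_v=\{(x,y):y\in g_v(x)\}$.

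\begin{definition}
The network is a {\bf piecewise linear network} (PL-network) if each $\Gamma_v$ is a polygonal curve that starts at $(0,0)$, is nondecreasing in both coordinates, and has finitely many segments, the last being a ray of finite positive slope. We write $K$ for the total number of segments, so $K\geqslant|V|$.
\end{definition}

Vertical segments (jumps) and horizontal segments (flat parts) may occur anywhere. \citet{LN} build $g_v$ by concatenating {\em truncated linear} mappings, each of which is a sloped segment, possibly preceded by a vertical or horizontal one. Our $K$ is thus at most twice theirs. In a {\em TL-network}, each $g_v$ is a single truncated linear mapping.

\subsection{Generalized Stable Flow}

For $f:E\to\mathbb{R}_{\geqslant0}$, let $f_{in}(v)$ and $f_{out}(v)$ be the total flow entering and leaving $v$. The flow $f$ is {\em feasible} if $f\leqslant c$ and $(f_{in}(v),f_{out}(v))\in\Gamma_v$ for all $v\in V$.

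\begin{definition}\label{def:block}
A walk $(v_1,\dots,v_k)$ with edges $a_i=v_iv_{i+1}$ {\bf blocks} a feasible flow $f$ if the following hold.
\begin{enumerate}
\item There are numbers $r_1,\dots,r_{k-1}$, not all zero, with $0\leqslant r_i\leqslant c(a_i)-f(a_i)$ and
\[
\bigl(f_{in}(v_i)+r_{i-1},\ f_{out}(v_i)+r_i\bigr)\in\Gamma_{v_i}\qquad\text{for }1<i<k.
\]
\item Either $v_1=s$, or $v_1$ prefers $a_1$ to an outgoing edge with positive flow.
\item Either $v_k=t$, or $v_k$ prefers $a_{k-1}$ to an incoming edge with positive flow.
\end{enumerate}
A feasible flow is {\bf stable} if no walk blocks it.
\end{definition}

Some of the $r_i$ may be zero. The extra flow along a blocking walk can therefore begin at a jump and disappear in a flat part.

\section{Flow Stability of PL-networks}\label{sec:main}

\begin{theorem}\label{thm:main}
Every PL-network has a stable flow. The procedure of Section~\ref{sec:alg} finds one in $O(|E|+K)$ steps.
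\end{theorem}

\subsection{From Mappings to Edges}

We split the vertices and put a curve on every edge.
\begin{enumerate}
\item Replace each $v\in V$ by two {\em inner nodes} $v^{in}$ and $v^{out}$. The edges entering $v$ now enter $v^{in}$, and those leaving $v$ now leave $v^{out}$, with the same rankings.
\item Give each $e\in E$ the straight segment from $(0,0)$ to $(c(e),c(e))$ as its curve.
\item Add an edge $e_v$ from $v^{in}$ to $v^{out}$ with curve $\Gamma_v$. Cut the final ray at a point whose first coordinate exceeds the total capacity entering $v$.
\end{enumerate}
Each edge $e$ carries a point $(x_e,y_e)$ of its curve: $x_e$ units leave its tail and $y_e$ units reach its head. For $e\in E$ we put $f(e)=x_e=y_e$. An edge is {\em empty} if its point is the origin, and {\em full} if its point is the other end of the curve. The {\em excess} of a node $p$ is
\[
\ex(p)=\sum_{e\text{ entering }p}y_e-\sum_{e\text{ leaving }p}x_e .
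\]
An inner node is {\em active} if its excess is positive. The nodes $s$ and $t$ are never called active.

Each inner node lists {\em its outgoing edges from best to worst, followed by its incoming edges from worst to best}. It has a pointer that moves through this list once and marks its {\em current edge}. An edge is {\em closed} from the moment the pointer of its head reaches it, and {\em open} before. The nodes $s$ and $t$ have no pointers, so edges entering $t$ stay open.

\subsection{The Procedure}\label{sec:alg}

\paragraph{Pushing.}
Let $p$ be an inner node whose current edge $e$ has other end $q$. If $e$ is outgoing, open and not full, $p$ may move the point of $e$ forward along its curve (a proposal). If $e$ is incoming and not empty, $p$ may move the point backward (a rejection). In all other cases $p$ is {\em stuck}. The {\em next segment} of $p$ is the segment on which its motion would begin. A {\em push} is a motion within this segment, and it {\em finishes} the segment if it reaches the far end.

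The next segment is {\em free} if it is vertical and the motion is forward, or horizontal and the motion is backward. A push on a free segment raises $\ex(q)$ and does not change $\ex(p)$. If the next segment is not free, we draw an {\em arc} $p\to q$. The arc has a {\em gain} $\gamma\geqslant0$ and a {\em room} $\rho>0$: pushing $\delta\in[0,\rho]$ units lowers $\ex(p)$ by $\delta$, raises $\ex(q)$ by $\gamma\delta$, and finishes the segment exactly when $\delta=\rho$. The gain is the slope for forward motion and the reciprocal slope for backward motion.

Every node has at most one outgoing arc. Different arcs use different edges, since an edge moves forward only while open and backward only while closed.

\paragraph{Sending.}
Let $p_0\to\dots\to p_\ell$ be a path or a cycle of arcs, with gains $\gamma_0,\dots,\gamma_{\ell-1}$. To {\em send} $\delta$ along it, let each $p_i$ with $i<\ell$ push $\delta\gamma_0\cdots\gamma_{i-1}$ units. This subtracts $\delta$ from $\ex(p_0)$, adds $\delta\gamma_0\cdots\gamma_{\ell-1}$ to $\ex(p_\ell)$, and changes no other excess. We always take the largest $\delta\geqslant0$ that exceeds no room and leaves $\ex(p_0)\geqslant0$ afterwards. Hence, whatever the gains,
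\begin{equation}\label{eq:send}
\text{a send finishes a segment or leaves }\ex(p_0)=0 .
\end{equation}

\paragraph{The rules.}
At the start, the edges leaving $s$ are full, all other edges are empty, and every pointer is at its first entry. All edges are then open. A {\em step} applies the first of the following rules that is applicable. The procedure stops when none is.
\begin{enumerate}
\item If an active node is stuck, advance its pointer by one entry.
\item If the next segment of a node $p$ is free, and either the motion is forward or $p$ is active, finish that segment.
\item If a node $p$ is active, follow arcs from $p$, without repeating a node, to any node $p'$ that has no outgoing arc or lies on a cycle of arcs. If $p'\neq p$, send along this path. If no segment was finished and $p'$ lies on a cycle, send around that cycle, starting from $p'$.
\end{enumerate}
When Rule 3 is applied, every active node has an outgoing arc, since otherwise Rule 1 or 2 would apply. Example~\ref{ex:run} shows a complete run.

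\subsection{Termination and Stability}

\begin{lemma}\label{lem:inv}
The following hold after every step.
\begin{enumerate}
\item[(a)] Every inner node has nonnegative excess, and no edge $e_v$ is full.
\item[(b)] An edge not yet reached by the pointer of its tail is empty. An edge that this pointer has passed, or that leaves $s$, is full or closed.
\item[(c)] An edge passed by the pointer of its head is empty. No pointer runs off its list.
\end{enumerate}
\end{lemma}

\begin{proof}
No rule makes the excess of an inner node negative. In particular $x_{e_v}\leqslant f_{in}(v)$, so $e_v$ is not full. An edge moves forward only while it is the current edge of its tail. The tail passes it only when it is full or closed, and a full edge stays full until it is closed. This gives (b). The head passes an edge only when it is empty and closed, and it then never moves again. Finally, an active node has a nonempty incoming edge, so it cannot pass its last entry.
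\end{proof}

\begin{lemma}\label{lem:steps}
The procedure stops after $O(|E|+K)$ steps.
\end{lemma}

\begin{proof}
An {\em event} is the advance of a pointer or the finishing of a segment. Each edge is on at most two lists, and each segment is finished at most once in each direction. So there are at most $M=2(|E|+|V|)+2(|E|+K)$ events.

A step without an event applies Rule 3. By \eqref{eq:send} it makes $p$ inactive, and the only other excess it can change is that of $p'$. If $p'$ is inactive afterwards, the number of active nodes has dropped. If $p'$ is active afterwards, then by \eqref{eq:send} it is not on a cycle. So it has no outgoing arc, and the next step applies Rule 1 or 2, which is an event.

At most $2M$ steps contain an event or immediately precede one that does, and each of them creates at most one new active node. Every other step lowers the number of active nodes, which is initially at most $2|V|$. The total is at most $4M+2|V|$ steps.
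\end{proof}

The next lemma is the reason why Rule 2 treats the two directions differently.

\begin{lemma}\label{lem:flat}
Let $(x,y)$ be the final point of $e_v$, and let $r>0$.
\begin{enumerate}
\item[(a)] If $(x,y+r)\in\Gamma_v$, then $e_v$ is closed at the end.
\item[(b)] If $(x+r,y)\in\Gamma_v$, then $e_v$ is open at the end.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $e_v$ is open, it is still the current edge of $v^{in}$, by Lemma~\ref{lem:inv}(a) and (b). The next segment of $v^{in}$ is vertical, so Rule 2 applies and the procedure has not stopped.

(b) Suppose that $e_v$ gets closed. From that moment on $f_{out}(v)$ cannot increase, and it ends at $y$ because the final excess of $v^{out}$ is zero. So from that moment on,
\[
v^{out}\text{ is active}\quad\Longrightarrow\quad y_{e_v}>f_{out}(v)\geqslant y .
\]
The node $v^{out}$ was active when it closed $e_v$, so the point was then higher than $y$. It must later have moved backward along the horizontal stretch from $(x+r,y)$ to $(x,y)$. Only Rule 2 makes such a move, and it requires $v^{out}$ to be active while $y_{e_v}=y$. This is a contradiction.
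\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:steps} the procedure stops, and then every inner node has excess zero. Thus $(f_{in}(v),f_{out}(v))$ is the point of $e_v$, and $f$ is feasible.

A node that has closed an incoming edge has passed all its outgoing edges. By Lemma~\ref{lem:inv}(b),
\begin{equation}\label{eq:prop}
\text{if a closed edge enters a node, every non-full edge leaving that node is closed.}
\end{equation}

Suppose that a walk blocks $f$, with the notation of Definition~\ref{def:block}. An edge $a_j$ with $r_j>0$ is not full. Let $i$ be the first index with $r_i>0$. We claim that $a_i$ is closed. If $i=1$, condition 2 says that $v_1=s$ or that an outgoing edge of $v_1$ worse than $a_1$ is nonempty. In the latter case the pointer of $v_1^{out}$ has passed $a_1$. In both cases Lemma~\ref{lem:inv}(b) gives the claim. If $i>1$, then $r_{i-1}=0<r_i$, so $e_{v_i}$ is closed by Lemma~\ref{lem:flat}(a), and the claim follows from \eqref{eq:prop}.

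Now let $j<k-1$, and suppose that $r_j>0$ and $a_j$ is closed. The edge $e_{v_{j+1}}$ is not full, so it is closed by \eqref{eq:prop}. Lemma~\ref{lem:flat}(b) then forces $r_{j+1}>0$, and $a_{j+1}$ is closed by \eqref{eq:prop}.

By induction, $a_{k-1}$ is closed. Hence $v_k\neq t$, and the pointer of $v_k^{in}$ has passed all incoming edges worse than $a_{k-1}$. They are empty by Lemma~\ref{lem:inv}(c), which contradicts condition 3.
\end{proof}

\section{Analysis}\label{sec:time}

We assume that rankings and curves are given as ordered lists. Like \citet{LN}, we charge unit time for an arithmetic operation or a comparison.

\begin{corollary}\label{cor:poly}
A stable flow in a PL-network can be found in $O((|E|+K)|V|)$ time. For rational input, the number of bit operations is also polynomial.
\end{corollary}

\begin{proof}
A step changes the excess of at most two nodes. Whether a node is stuck, and which segment is next for it, changes only at an event, and an event affects at most two nodes. So we can keep the candidates for each rule in lists, at constant cost per step and per event. Rules 1 and 2 then take constant time, and Rule 3 takes $O(|V|)$ time. Lemma~\ref{lem:steps} gives the bound.

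For rational input, let $D$ be a common denominator of the coordinates of all current points and all segment ends. Rooms and excesses are multiples of $1/D$, and Rules 1 and 2 preserve $D$. The amount of a send is a room or an excess, divided by a product of $O(|V|)$ gains or by one minus such a product. Each coordinate changes by this amount times another such product. Every gain is $0$, $1$, an input slope, or the reciprocal of one. So a send multiplies $D$ by an integer whose length is bounded by a fixed polynomial in the input length. There are $O(|E|+K)$ sends and the curves are bounded, so all numbers have polynomial length.
\end{proof}

Dynamic trees perform the same steps faster. See Appendix~\ref{app:trees} for the proof.

\begin{corollary}\label{cor:log}
For $|V|\geqslant2$, a stable flow can be found in $O((|E|+K)\log|V|)$ time in a PL-network, and in $O(|E|\log|V|)$ time in a TL-network.
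\end{corollary}

\section{Conclusion}

Once the mapping of a vertex is regarded as an edge, deferred acceptance applies directly to piecewise linear networks. Closed edges certify stability, and the one-way motion of pointers, together with the up-then-down motion of points, bounds the running time. Gains enter only in the amount that is sent along a path or cycle, and jumps and flat parts need one additional rule.

\appendix

\section{Proof of Corollary~\ref{cor:log}}\label{app:trees}

We use the link/cut trees of \citet{ST}. They store a rooted forest on $n$ nodes as disjoint paths, each held in a binary tree whose subtrees represent subpaths. One can link a root to a node of another tree, cut an arc, find a root, and {\em expose} a node, that is, gather its path to the root in one binary tree. Each operation takes $O(\log n)$ amortized time and consists of that many local changes to the binary trees. Here $n=2|V|+2$.

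\paragraph{The forest.}
Set aside one arc from each cycle of arcs. The remaining arcs form a forest in which each root has no outgoing arc or is the tail of an arc set aside. In Rule 3 we take $p'$ to be the root of $p$. The cycle through $p'$, if there is one, consists of the arc set aside followed by a path to the root.

To insert an arc $p\to q$, set it aside if $p$ is the root of $q$, and link it otherwise. To delete an arc that is set aside, discard it. To delete a forest arc, cut it and reinsert the arc set aside at its former root, if there is one. Each event changes at most two arcs, so these updates take $O((|E|+K)\log n)$ time in total.

\paragraph{Sending.}
For each subpath $P$ represented by a subtree, store the product $\gamma(P)$ of its gains and the largest amount $\rho(P)$ that can be sent along $P$ without exceeding a room. For consecutive subpaths,
\[
\gamma(PQ)=\gamma(P)\gamma(Q),\qquad \rho(PQ)=\min\{\rho(P),\ \rho(Q)/\gamma(P)\},
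\]
where the quotient is omitted if $\gamma(P)=0$. Sending $\delta$ along $PQ$ lowers $\rho(PQ)$ by $\delta$, and it is the same as sending $\delta$ along $P$ and $\gamma(P)\delta$ along $Q$. We therefore record a send as a pending amount at the top of a binary tree. Pending amounts add up, and they are handed to the children whenever a tree node is visited. Each local change still takes constant time. After one expose, the amount of a send is computed from $\gamma$, $\rho$ and $\ex(p_0)$ and applied in constant time. Excesses are stored explicitly. The point of an edge that carries an arc is recovered from its room when the arc is deleted or the procedure stops.

\paragraph{Finished segments.}
An arc whose segment has just been finished received a positive push, so all gains before it are positive. Hence a subpath $P$ contains such an arc exactly when $\rho(P)=0$. We find the first one by descending the binary tree, expose its tail to pay for the descent, and repeat from its head. After all of them are found, we update their arcs.

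Each step and each event thus costs $O(\log n)$ amortized time, and there are $O(|E|+K)$ of them. In a TL-network, $K\leqslant2|V|\leqslant2|E|$. \qed

\section{Examples}

\begin{example}\label{ex:run}
This network is taken from \citet{LN}. The edges $su$, $uv$, $vu$, $ut$ have capacities $1,1,2,11$, and $uv\succ_u ut$ and $vu\succ_u su$. The curve $\Gamma_u$ is flat up to $(\frac12,0)$ and then has slope $2$. The curve $\Gamma_v$ is vertical up to $(0,2)$ and then has slope $3$.

Rule 2 moves $e_v$ to $(0,2)$. The four inner nodes now form a cycle of arcs. A send from $u^{in}$ around it, with gain $0$, finishes the flat part of $\Gamma_u$. A second send, with gain $6$ and $\delta=\frac13$, fills $vu$. At this point $f(uv)=\frac23$, $\ex(u^{in})=\frac{13}{6}$ and $\ex(v^{out})=2$. Next, $v^{out}$ closes $e_v$ and moves it back to $(0,2)$, and $v^{in}$ closes and empties $uv$. The pointer of $u^{out}$ advances to $ut$, and the remaining excess is sent to $t$. The resulting stable flow has values $1,0,2,5$ on $su$, $uv$, $vu$, $ut$.
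\end{example}

\begin{example}\label{ex:gadget}
\citet{LN} reduce PL-networks to TL-networks by replacing $v$ with parallel vertices $v_1,v_2,\dots$, one for each truncated linear piece. These lie between two vertices $v_{in}$ and $v_{out}$ that prefer earlier pieces. Consider the path $s,v,t$ with $c(sv)=1$ and $c(vt)=5$, where $g_v(x)=x$ for $x<2$, $g_v(2)=[2,3]$, and $g_v(x)=x+1$ for $x>2$.

In the gadget, $v_2$ can produce one unit from no inflow. Let it do so, route the unit from $s$ through $v_1$, and deliver both units to $t$. This flow is stable, because the first positive $r_i$ of a blocking walk has no place to occur: the edge leaving $s$ is saturated, $v_{in}$ uses only its best outgoing edge, and $v_2$ is at the top of its jump. But $v$ then has inflow $1$ and outflow $2$, and $(1,2)\notin\Gamma_v$. Our procedure keeps a single point on $\Gamma_v$, so it cannot use a jump before reaching it.
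\end{example}

\end{document}
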